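# Choosing the States: Near-Optimal Sample Complexity for Learning Dynamical Systems Across Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of related dynamical systems can be modeled by a shared vector field plus one correction per environment. For this decomposition, known as LEADS, Yin et al. proved that about $\varepsilon^{-2}(H_F/m+H_G)$ random states per environment ensure generalization. Here $m$ is the number of environments, and $H_F,H_G$ are the log-capacities of the two components at scale $\varepsilon$. Optimistic rates save one factor $1/\varepsilon$, and random states do not allow more. We show that choosing the states removes the whole prefactor for convex classes: $H_F/m+H_G$ states per environment suffice, up to a power of $\log(1/\varepsilon)$. This follows from a bound for arbitrary classes, which we match up to logarithms for every pair of capacity profiles, both with and without convexity. The bound has no explicit dependence on the state dimension. We also obtain guarantees for each single environment, for novel environments, and for partially labeled random samples.

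## 1 Introduction

A physical law is rarely observed under a single set of conditions. Forcing terms and material parameters change between experiments, and each experiment may yield few measurements. Yin et al. [1] model the dynamics of environment $e$ as $f+g_e$, where $f\in\hat{\mathcal F}$ is shared and $g_e\in\hat{\mathcal G}$ is specific. In the notation of Sec. 3.1, and for a loss bounded by 1, their main theorem [1, Prop. 2] gives the following. If each environment supplies

$$n\ge \frac{64}{\varepsilon^2}\Big(\frac{H_F(\varepsilon/128)+\log(4/\delta)}{m}+H_G(\varepsilon/128)\Big)\tag{1}$$

independent samples, then with probability $1-\delta$ the mean test error of every learner exceeds its mean training error by at most $\varepsilon$.

The prefactor is costly when accurate models are needed. For learners that fit the data, it can be lowered to about $1/\varepsilon$ [2, 3, 4]. Independent states cannot do better, because they miss rarely visited regions. An experimenter, however, can often set the initial state, or decide at which recorded states to measure the derivative. This raises two questions:

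- **RQ1** How many states per environment are needed when they can be chosen?
- **RQ2** Does the gain extend to each single environment, and to environments absent from training?

We answer RQ1 up to logarithmic factors. For convex classes, our result replaces (1) by

$$n\ge C\log^5(e/\varepsilon)\Big(\frac{H_F(\varepsilon)}{m}+H_G(\varepsilon)\Big).\tag{2}$$

The states are fixed before any derivative is measured, and the guarantee covers all learners at once. The training error is now weighted and enters with a constant factor. This costs nothing for the exact-fit formulation of LEADS [1, Eq. 3]. We answer RQ2 positively when errors are measured under a common reference distribution.

## 2 Approach

### 2.1 Problem setting

Each environment $e\in E$, with $|E|=m$, follows $\mathrm dx_t/\mathrm dt=f_e(x_t)$ on a state space $\mathcal A$. Vector fields take values in a separable Hilbert space, which covers both ODEs and PDEs. Let $\mu_e$ be the distribution of test states, for instance the law of a random trajectory at a uniform time. We write

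$$\|u\|_\mu^2=\int\|u(x)\|^2\,\mathrm d\mu(x),\qquad \mathrm{er}_e(h)=\|h-f_e\|^2_{\mu_e}.$$

A *learner* is a tuple $(f+g_e)_{e\in E}$ with $f\in\hat{\mathcal F}$ and $g_e\in\hat{\mathcal G}$. As in [1], we assume that $\hat{\mathcal G}\subseteq\hat{\mathcal F}$ and that the classes are permissible, the usual measurability condition. We normalize so that $\|f(x)-f'(x)\|\le2$ for all $f,f'\in\hat{\mathcal F}$, which corresponds to a loss bounded by 1. The misspecification is

$$\Delta=\inf_{f,\{g_e\}}\ \max_e\ \sup_x\|(f+g_e-f_e)(x)\|^2 .$$

Throughout, $0<\varepsilon\le1/2$ and $L=\log(e/\varepsilon)$. The letters $C,c$ denote absolute constants that may change from line to line.

### 2.2 Design framework

A *design of size $n$* gives each environment a positive measure $w_e$ of mass at most 2, supported on at most $n$ states. The derivative $f_e(x)$ is measured at these states, and the training error is

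$$\widehat{\mathrm{er}}_e(h)=\|h-f_e\|^2_{w_e}.$$

Environment $e$ may be started at any state of $\mathcal A$. Sec. 3.3 treats the case where only states it has already visited are available.

## 3 Improving generalization by choosing states

### 3.1 General case

**Definitions.** Let $\mathcal N(\gamma,\mathcal H,\nu)$ be the least number of balls of radius $\gamma$ that cover $\mathcal H$ for the distance $\int\|h-h'\|\,\mathrm d\nu$. The *capacity* $\mathcal C(\gamma,\mathcal H)$ is its supremum over probability measures $\nu$. A *profile* of $\mathcal H$ is a nonincreasing function $H:(0,1]\to[1,\infty)$ with $\log\mathcal C(\gamma,\mathcal H)\le H(\gamma)$. We fix profiles $H_F$ of $\hat{\mathcal F}$ and $H_G$ of $\hat{\mathcal G}$.

Yin et al. state their theorem with distances between losses, and evaluate it through distances between functions, as we do. When targets range over a ball of radius $\varrho$ in $\mathbb R^d$, the two notions differ only in scale. Indeed, averaging over targets on the sphere shows that the loss distance is at least $c\varrho/\sqrt d$ times ours.

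For a class with profile $H$, we define the *design dimension* as a maximum over positive integers $r\le1/\varepsilon$ and $s$:

$$D(\varepsilon)=\begin{cases}\max\{rs:\ js\le H(\sqrt{r\varepsilon}/j)\ \text{ for all } j=1,\dots,r\}&\text{if the class is convex},\\[2pt] \max\{rs:\ s\le H(\sqrt{r\varepsilon})\}&\text{otherwise.}\end{cases}\tag{3}$$

To read this, picture $r$ regions of equal probability, each carrying $s$ free values of size $\sqrt{r\varepsilon}$. Missing one region costs an error $\varepsilon$. A convex class also contains the averages over $j$ regions, and its capacity must account for them. We write $D_F$ and $D_G$ for the design dimensions of the two classes.

**Sample complexity.** Our main result addresses RQ1 (proof in Sup. B).

**Proposition 1.** *Suppose that*

$$n\ge CL^5\Big(\frac{D_F(\varepsilon)}{m}+D_G(\varepsilon)\Big).\tag{4}$$

*Then there is a design of size $n$, depending only on the two classes, on $\varepsilon$ and on $(\mu_e)$, such that for all dynamics $(f_e)$ and every learner,*

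$$\frac1m\sum_{e}\mathrm{er}_e(f+g_e)\le C\Big(\frac1m\sum_e\widehat{\mathrm{er}}_e(f+g_e)+\Delta+\varepsilon\Big).$$

The distributions $\mu_e$ may have disjoint supports. The cost of the shared component is still divided evenly among the environments.

**Sample complexity for novel environments.** A small mean error can hide a few badly modeled environments. With a common reference distribution this can be excluded, which addresses RQ2 (proof in Sup. B).

**Proposition 2.** *Assume (4), and suppose that $\mu_e=\mu_0$ and $f_e=f^\star+g_e^\star$ for all $e$, with $f^\star\in\hat{\mathcal F}$ and $g_e^\star\in\hat{\mathcal G}$. One can choose the design of Prop. 1, and a measure $w'$ on at most $CL^4D_G(\varepsilon)$ states, so that the following holds for every learner. Let $\hat E$ be its mean training error.*

*(a) For every $e\in E$, $\ \mathrm{er}_e(f+g_e)\le C\big(\widehat{\mathrm{er}}_e(f+g_e)+\hat E+\varepsilon\big)$.*

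*(b) Let $f_{e'}=f^\star+g^\star_{e'}$, with $g^\star_{e'}\in\hat{\mathcal G}$, be any novel environment. If $g$ minimizes $\|f+g-f_{e'}\|^2_{w'}$ over $\hat{\mathcal G}+\hat{\mathcal G}-\hat{\mathcal G}$ to within $\varepsilon$, then $\|f+g-f_{e'}\|^2_{\mu_0}\le C(\hat E+\varepsilon)$.*

The corresponding result [1, Prop. 3] leaves the training error in the novel environment uncontrolled, whereas (b) bounds the test error itself. If the true state distributions are unknown but bounded by $\kappa\mu_0$, both bounds apply to them after multiplication by $\kappa$.

### 3.2 Convex case: the prefactor disappears

For any class, (3) gives $D(\varepsilon)\le H(\sqrt\varepsilon)/\varepsilon$. For a convex class, taking $j=r$ gives $rs\le H(\sqrt{\varepsilon/r})$. Since $r\le1/\varepsilon$,

$$D(\varepsilon)\le H(\varepsilon).\tag{5}$$

Thus (2) implies (4) when both classes are convex.

Consider $H(\gamma)=A\gamma^{-p}$ with $A\ge1$. The convex constraints read $s\le Aj^{p-1}(r\varepsilon)^{-p/2}$. The binding one is $j=1$ if $p\ge1$, and $j=r$ if $p<1$. Maximizing over $r$ subject to $s\ge1$ gives the following orders.

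| Class | Contribution to (1) | $D(\varepsilon)$ |
|---|---|---|
| not convex, or $p\ge1$ | $A\varepsilon^{-2-p}$ | $A\varepsilon^{-\max(1,p/2)}$ |
| convex, $p<1$ | $A\varepsilon^{-2-p}$ | $\min\{A\varepsilon^{-p},\ (A^2\varepsilon^{-p})^{1/(2-p)}\}$ |

The first row agrees with optimistic rates up to logarithms. The second goes below $A/\varepsilon$. Hölder balls whose smoothness exceeds the state dimension belong to the second row.

### 3.3 Random samples: labeling a small part

The gain persists when states cannot be set and targets are noisy. Let $\mathcal P_e$ be arbitrary distributions of pairs $(x,y)$, with all losses at most 1. In this subsection, $\mathrm{er}(h)=\frac1m\sum_e\mathbb E_{\mathcal P_e}\|h_e(x)-y\|^2$, and $\mathrm{er}^\star$ is its infimum over learners.

Viewed as functions on $E\times\mathcal A$, the learners have profile $H_F(\gamma/2)+mH_G(\gamma/2)$. To see this, cover $f$ under the marginal on $\mathcal A$, and each $g_e$ under the conditional distribution given $e$. Let $D_E$ be the resulting design dimension (proof in Sup. C).

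**Proposition 3.** *Draw a sample whose size satisfies (1), and reveal only its states. From these one can define a distribution on the sample and positive weights with the following property. Draw*

$$N\ge CLD_E(\varepsilon)\big(L^3+\log(1/\delta)\big)$$

*points from this distribution and reveal their targets. With probability at least $1-4\delta$, every learner $h$ satisfies*

$$\mathrm{er}(h)\le16\,\widehat{\mathrm{er}}_w(h)+130\,\mathrm{er}^\star+C\varepsilon,$$

*where $\widehat{\mathrm{er}}_w$ is the weighted error on the $N$ points.*

For convex classes, (5) shows that only a fraction of about $\varepsilon^2$ of the targets required by (1) is ever measured.

### 3.4 Lower bounds: the design dimension is necessary

The bound (4) is optimal up to logarithmic factors in the sample size and in the profiles (proof in Sup. D).

**Proposition 4.** *Let $H_G\le H_F$ be nonincreasing functions from $(0,1]$ to $[1,\infty)$. Compute $D_F$ and $D_G$ from the same line of (3).*

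*(a) There are classes $\hat{\mathcal G}\subseteq\hat{\mathcal F}$, convex if the first line was used, and dynamics with $\Delta=0$, with two properties.*

- *The log-capacities are at most $2H_G(\gamma/2)\log(3/\gamma)$ and $2H_F(\gamma/2)\log(3/\gamma)$.*
- *However $n\le\frac14(D_F/m+D_G)$ states per environment are chosen, even adaptively, some learner fits all measurements exactly and has mean test error at least $\varepsilon/2$.*

*(b) For every integer $s\ge1$, there are a convex $\hat{\mathcal F}$ with profile $s\log(3/\gamma)$ and dynamics with $\Delta=0$ for $\hat{\mathcal G}=\{0\}$, such that the following holds. Given $n\le s/(4m\varepsilon)$ independent states from each $\mu_e$, such a learner exists with probability at least $1/2$.*

By (b), no analysis of independent states can reach (2).

## 4 Related work

The bound (1) adapts Baxter's multi-task theorem [2]. Faster rates at small training error appear in [2], in [3] for smooth losses, and in [4] for shared representations. These results use independent states, so Prop. 4(b) applies to them.

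For linear spaces, weighted sampling needs a number of points nearly proportional to the dimension [5, 6]. For constrained linear regression, [7] gives bounds in terms of an ellipsoid-based effective dimension. For nonlinear classes, the general bounds of [8, 9] multiply a variation constant by a covering term.

Closest to our convex case is the theory of sampling numbers for a single class, surveyed in [12]. Krieg and Ullrich [10] bound $L_2$ sampling errors by linear widths under a summability condition. Ullrich [11] bounds uniform sampling errors of convex classes by entropy numbers, losing a factor of the order of the sample size.

Passing from entropy to $L_2$ widths also loses a power of the sample size. For power profiles, this route leads to the term $(A^2\varepsilon^{-p})^{1/(2-p)}$ of Sec. 3.2, whose exponent we do not claim as new. That term is superlinear in $A$. For example, with $p=1/2$ and $A=1/\varepsilon$, the bound (1) requires $\varepsilon^{-7/2}$ states, optimistic rates $\varepsilon^{-2}$, and widths $\varepsilon^{-5/3}$. The optimal order is $\varepsilon^{-3/2}$. To our knowledge, the bound (2), the optimal order for every profile, and its division among environments are new.

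Our proofs borrow several ideas. Finding a density by a minimax argument goes back to the factorization theorems of Pietsch and Maurey [15]. Lemma S2 is a variant of known arguments: it uses sup-norm covers as in [3], level sets as in [16], and an offset maximal inequality as in [17]. The new steps are the superposition argument in Lemma S1 and the treatment of several environments in Sup. B.

## 5 Discussions

**Limitations.** Our bounds put a constant factor on the training and approximation errors, so (1) remains useful when these are large. The designs come from a minimax argument, and we give no efficient algorithm. A neural network class is usually not convex. For such a class, we save only one factor $1/\varepsilon$ unless its convex hull has small capacity. We have not optimized the power of $L$.

**Conclusion.** When states can be chosen, the worst-case sample complexity of the LEADS decomposition is $D_F/m+D_G$, up to logarithms. For convex classes, it is at most the capacity term of the original bound, without the factor $\varepsilon^{-2}$.

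---

# Supplemental Material

## A Designs for a single class

### A.1 Preliminaries

A real-valued class *$\gamma$-shatters* $z_1,\dots,z_k$ if there are levels $a_i$ such that, for each $\sigma\in\{\pm1\}^k$, some member $\phi$ satisfies $\sigma_i(\phi(z_i)-a_i)\ge\gamma$ for all $i$. We use two published results.

**Theorem S1** (weakened form of [13, Thm. 4.4]). *Let $T\subseteq[0,1]^N$, $0<t<1/2$ and $0<k\le N$. If $T$ does not $ct$-shatter more than $k$ coordinates, then it has a sup-norm cover of radius $t$ and log-size at most $Ck\log^2(e^2N/(kt))$.*

**Theorem S2** (Talagrand's inequality, from [14]). *Let $z_1,\dots,z_N$ be independent. Let $\phi$ range over a separable class with $0\le\phi\le B$ and $\frac1N\sum_i\mathbb E\phi(z_i)^2\le\sigma^2$. Put $Y=\sup_\phi|\frac1N\sum_i(\phi(z_i)-\mathbb E\phi(z_i))|$. With probability at least $1-e^{-x}$,*

$$Y\le\tfrac32\mathbb EY+C\big(\sigma\sqrt{x/N}+Bx/N\big).$$

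For a class $\mathcal H$ of pointwise diameter at most 2, put

$$K_{\mathcal H}=\{\lambda(h_1-h_2+h_3-h_4+h_5-h_6):\ h_i\in\mathcal H,\ 0\le\lambda\le1\}.$$

This set is bounded by 6 and closed under multiplication by scalars in $[-1,1]$. If $\mathcal H$ is convex, it is the convex set $3(\mathcal H-\mathcal H)$.

### A.2 Change of density

Let $P$ be a probability measure with finite support $Z$. A *density* is a function $q\ge0$ on $Z$ with $\mathbb E_Pq=1$.

**Lemma S1.** *Let $\mathcal H$ have profile $H$ and design dimension $D=D(\varepsilon)$, and let $K=K_{\mathcal H}$. There is a density $q\ge1/2$ such that the sets $V_\rho=\{u/\sqrt q:\ u\in K,\ \|u\|_P\le\rho\}$ satisfy*

$$\log\mathcal N(\gamma,V_\rho,\nu)\le CLD\,\rho^2/\gamma^2$$

*for all $\rho\ge\sqrt\varepsilon$, all $\gamma\ge12\sqrt\varepsilon$ and all probability measures $\nu$ on $Z$.*

*Proof.* Suppose first that $\mathcal H$ is not convex, and take $q=1$. We may assume $\gamma<6$. Approximating $\lambda$ and each $h_i$ to within $\gamma/12$ gives

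$$\log\mathcal N(\gamma,K,\nu)\le6H(\gamma/12)+\log(1+12/\gamma)\le CL\,H(\gamma/12).$$

Let $r=\lfloor\gamma^2/(144\varepsilon)\rfloor\in[1,1/\varepsilon]$. By (3), $H(\gamma/12)\le H(\sqrt{r\varepsilon})\le2D/r\le CD\varepsilon/\gamma^2$. This proves the lemma in that case.

Now let $\mathcal H$ be convex, and put $U=\{u\in K:\|u\|_P^2\le\varepsilon\}$. For an integer $s\ge1$, let $M=64^s$. An *$s$-block* consists of a probability measure $\nu$ on $Z$, a function $a\ge0$ on $Z$, and $u_1,\dots,u_M\in U$ such that

$$\int a\,\|u_i-u_k\|\,\mathrm d\nu\ge1\qquad(i\ne k).$$

Set $r=\lfloor D/s\rfloor+1$ and $\beta=56\sqrt{r\varepsilon}$. We claim that some density $q_s$ satisfies

$$\int a^2q_s\,\mathrm d\nu\ge\beta^{-2}\quad\text{for every $s$-block.}\tag{S1}$$

*Step 1: duality.* Suppose the claim fails. The densities form a compact set, so finitely many of the constraints (S1) are already inconsistent. The minimax theorem then gives a random $s$-block, taking finitely many values, such that

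$$\mathbb E\int a^2\phi\,\mathrm d\nu\le\beta^{-2}\,\mathbb E_P\phi\quad\text{for all }\phi\ge0.\tag{S2}$$

Every block has $\int a\,\mathrm d\nu\ge1/12$, because $K$ is bounded by 6. Taking $\phi=1$ gives $\beta\le12$, and hence $r\le1/\varepsilon$.

*Step 2: superposition.* Fix $j\le r$. For $b=1,\dots,j$, draw independently a copy $(\nu_b,a_b,(u^b_i)_i)$ of the random block, a uniform index $\sigma_b\in\{1,\dots,M\}$, and a uniform sign $\zeta_b$. Define

$$t=\sum_b\zeta_bu^b_{\sigma_b}\in jK,\qquad I_b=\int a_b\|t-\zeta_bu^b_{\sigma_b}\|\,\mathrm d\nu_b,\qquad W_b=\int a_b\,\mathrm d\nu_b .$$

Block $b$ is independent of the other summands. Jensen's inequality, orthogonality of the signs and (S2) therefore give

$$\mathbb EI_b^2\le\sum_{b'\ne b}\mathbb E\int a_b^2\|u^{b'}_{\sigma_{b'}}\|^2\,\mathrm d\nu_b\le\frac{j\varepsilon}{\beta^2}\le\frac1{56^2},\qquad\mathbb EW_b\le\frac1\beta .$$

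With $\tau=6\sqrt{r\varepsilon}$, the quantity $\frac1j\sum_b(I_b+\tau W_b)$ has mean at most $7/56=1/8$. Fix the blocks and signs so that its mean over the indices $\sigma$ alone is at most $1/8$.

*Step 3: decoding.* Let $\nu^*$ be the probability measure proportional to $\sum_ba_b\nu_b$. Since $jK=3j(\mathcal H-\mathcal H)$, it has a $\tau$-cover $\mathcal T$ under $\nu^*$ with

$$\log|\mathcal T|\le2H(\sqrt{r\varepsilon}/j).$$

For $t'\in\mathcal T$, let $\hat\sigma_b(t')$ be an index $i$ that minimizes $d_b(t',i)=\int a_b\|t'-\zeta_bu_i^b\|\,\mathrm d\nu_b$. Let $X(t')$ count the $b$ with $\hat\sigma_b(t')=\sigma_b$.

If $t'$ is the element of $\mathcal T$ nearest to $t$, then $\sum_bd_b(t',\sigma_b)\le\sum_b(I_b+\tau W_b)$. The functions in a block are 1-separated, so a wrong guess forces $d_b(t',\sigma_b)\ge1/2$. Hence $\mathbb E\max_{t'}X(t')\ge3j/4$.

On the other hand, each fixed $t'$ has $\mathbb EM^{X(t')}=(2-1/M)^j\le2^j$. By Jensen's inequality,

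$$\tfrac34\,j\log M\le\log|\mathcal T|+j\log2 .$$

Thus $\log|\mathcal T|\ge j(4.5s-1)\log2\ge2js$. We have shown that $js\le H(\sqrt{r\varepsilon}/j)$ for every $j\le r$. By (3), $rs\le D$, which contradicts the choice of $r$. This proves (S1).

*Step 4: combining the densities.* Let $S$ be the set of numbers $1,2,4,\dots$ that lie in $[D\varepsilon,D]$. Then $1\le|S|\le2L$. Put

$$q=\frac12+\frac1{2|S|}\sum_{s\in S}q_s .$$

Let $\mathcal N=\mathcal N(\gamma,V_\rho,\nu)$, and assume $\mathcal N>1$. Then $\gamma<9$, because $V_\rho$ is bounded by $6\sqrt2$. Since $q\ge1/2$,

$$\log\mathcal N\le\log\mathcal C(6\sqrt\varepsilon,K)\le2H(\sqrt\varepsilon)\le4D,$$

where the last step uses $r=1$ in (3).

The set $V_\rho$ contains $\mathcal N$ points that are $\gamma$-separated. It also contains some $v$ at distance more than $\gamma$ from 0, together with the 65 multiples $iv/32$ for $|i|\le32$. So it contains $\max(\mathcal N,64)$ points that are $\gamma/32$-separated.

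Let $s$ be the largest power of two with $64^s\le\max(\mathcal N,64)$. Then $1\le s\le D$ and $\log\mathcal N\le9s$. If $s<D\varepsilon$, the lemma follows from $\gamma<9$ and $\rho^2\ge\varepsilon$.

Otherwise $s\in S$. Take $64^s$ of the separated points, written $u_i/\sqrt q$. The functions $(\sqrt\varepsilon/\rho)u_i\in U$ form an $s$-block with weight $a=32\rho/(\gamma\sqrt{\varepsilon q})$. Using $r\le2D/s$, (S1) and $q_s\le2|S|q$, we get

$$\frac{s}{2\cdot56^2D\varepsilon}\le\beta^{-2}\le\frac{2048\,|S|\,\rho^2}{\gamma^2\varepsilon}.$$

Hence $s\le CLD\rho^2/\gamma^2$. ∎

### A.3 Sampling

**Lemma S2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $R\ge\sqrt\varepsilon$ and $\Lambda\ge1$, and let $Q$ be a probability measure on a finite set. Let $V\ni0$ be a class bounded by 9, with $\|v\|_Q\le R$ for all $v\in V$. Assume that*

$$\log\mathcal C(\gamma,V)\le\Lambda R^2/\gamma^2\qquad\text{for all }\gamma\ge c_0R.$$

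*Then $\|v(z)\|^2\le13\Lambda R^2$ for all $v$ and $z$. Moreover, let $z_1,\dots,z_N$ be independent with average law $Q$, where $N\ge C\Lambda(L^3+\log(1/\delta))$. With probability at least $1-\delta$,*

$$Y:=\sup_{v\in V}\Big|\frac1N\sum_i\|v(z_i)\|^2-\|v\|_Q^2\Big|\le\frac{R^2}2 .$$

*Proof.* Let $b=\|v(z)\|>0$. Under the point mass at $z$, no ball of radius $b/3$ contains both $0$ and $v$. So either $b<3c_0R$ or $\log2\le9\Lambda R^2/b^2$. This gives the pointwise bound.

Suppose that the functions $\|v(\cdot)\|$ $\gamma$-shatter $k$ points. Take a $\gamma/8$-cover of $V$ under the uniform measure on these points. Thresholding the norms of its elements at the shattering levels reproduces every sign pattern with at most $k/8$ errors. By Hoeffding's inequality, the cover has at least $e^{9k/32}$ elements. Thus

$$k\le256\Lambda R^2/\gamma^2\qquad\text{for }\gamma\ge8c_0R.\tag{S3}$$

Condition on the sample, and write $v_i=\|v(z_i)\|$. Put

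$$\eta=1/400,\qquad \tau_l=(1+\eta)^lR/9,\qquad d_l=\tau_{l+1}^2-\tau_l^2 .$$

We use the at most $CL$ indices $l\ge0$ with $\tau_l\le9$. If $c_0$ is small enough, (S3) and Theorem S1 give sup-norm covers $\mathcal T_l$ of the vectors $(v_i)_i$, of radius $\eta\tau_l/2$, with

$$\log|\mathcal T_l|\le C\Lambda R^2\tau_l^{-2}\big(L+\log(N/\Lambda)\big)^2 .$$

Given $v$, let $\psi\in\mathcal T_l$ approximate it, and set $A_l=\{i:\psi_i\ge(1+\eta/2)\tau_l\}$. Then

$$\{i:v_i\ge\tau_{l+1}\}\subseteq A_l\subseteq\{i:v_i\ge\tau_l\}.$$

Consequently $\tilde v_i=\sum_ld_l\mathbf 1[i\in A_l]$ satisfies

$$(1-2\eta)v_i^2-\tau_0^2\le\tilde v_i\le(1+3\eta)v_i^2 .$$

For independent uniform signs $\zeta_i$, it follows that

$$\sum_i\zeta_iv_i^2\le\sum_ld_l\sum_{i\in A_l}(\zeta_i-\eta)+5\eta\sum_iv_i^2+N\tau_0^2 .$$

We have $\mathbb Ee^{2\eta(\zeta_i-\eta)}\le1$, and $A_l$ takes at most $|\mathcal T_l|$ values. So the expected maximum of the inner sum is at most $\log|\mathcal T_l|/(2\eta)$.

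Symmetrization and $0\in V$ give $\mathbb EY\le\frac4N\mathbb E\sup_v\sum_i\zeta_iv_i^2$. Therefore

$$\mathbb EY\le\frac{C\Lambda R^2L\,(L+\log(N/\Lambda))^2}{N}+\frac{R^2+\mathbb EY}{20}+\frac{R^2}{20}.$$

For $N\ge C\Lambda L^3$ with $C$ large, the first term is at most $R^2/10$. Thus $\mathbb EY\le R^2/4$. Theorem S2, with $B=13\Lambda R^2$ and $\sigma^2=BR^2$, completes the proof. ∎

From now on, $R=36\sqrt\varepsilon/c_0$.

**Corollary S1.** *In the setting of Lemma S1, let $\Lambda=CLD$. Draw $N\ge C\Lambda(L^3+\log(1/\delta))$ independent points $z_i$ from $qP$, and let $w$ put mass $1/(Nq(z_i))$ at each draw. Then $w$ has mass at most 2. With probability at least $1-\delta$, every $u\in K$ with $\|u\|_P\ge R$ satisfies*

$$\|u\|_P^2\le2\|u\|_w^2\qquad\text{and}\qquad\max_z\frac{\|u(z)\|^2}{q(z)}\le13\Lambda\|u\|_P^2 .$$

*Proof.* Apply Lemma S2 to $V_R$ with $Q=qP$, and evaluate at $Ru/(\|u\|_P\sqrt q)\in V_R$. ∎

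## B Proofs of Propositions 1 and 2

Write $K_F=K_{\hat{\mathcal F}}$ and $K_G=K_{\hat{\mathcal G}}$. Let $K_E$ consist of the tuples $u=\lambda(h-h^\star)$, where $h,h^\star$ are learners and $0\le\lambda\le1$. For all $e,e_0\in E$,

$$u_{e_0}\in K_F,\qquad u_e-u_{e_0}\in K_G.\tag{S4}$$

The first inclusion uses $\hat{\mathcal G}\subseteq\hat{\mathcal F}$. The second holds because the shared component cancels.

### B.1 A common distribution

**Lemma S3.** *Let $\mu$ be a finitely supported probability measure, and let $n_0\ge CL^5(D_F/m+D_G)$. There is a design $(w''_e)$ of size $n_0$ such that*

$$\frac1m\sum_e\|u_e\|_\mu^2\le\frac2m\sum_e\|u_e\|^2_{w''_e}+R^2\qquad\text{for all }u\in K_E .$$

*Proof.* Apply Lemma S1 with $P=\mu$ to both classes. This gives densities $q_F,q_G$ and constants $\Lambda_F=CLD_F$, $\Lambda_G=CLD_G$. Put $q=(q_F+q_G)/2$. Replacing either density by $q$ enlarges the radius of a cover by a factor at most $\sqrt2$. Consider the following class on $E\times\operatorname{supp}\mu$:

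$$V=\Big\{(e,x)\mapsto u_e(x)/\sqrt{q(x)}:\ u\in K_E,\ \frac1m\sum_e\|u_e\|_\mu^2\le R^2\Big\}.$$

It is bounded by 6. Fix a probability measure $\nu$ and a scale $12\sqrt\varepsilon\le\gamma\le2$. We construct a $3\gamma$-cover of $V$.

For $u$ as in the definition of $V$, choose $e_0$ with $\|u_{e_0}\|_\mu\le R$, and put $v_e=u_e-u_{e_0}$. By (S4), the functions $u_{e_0}/\sqrt q$ have a $\sqrt2\gamma$-cover of log-size at most $\Lambda_FR^2/\gamma^2$ under the state marginal of $\nu$.

We have $\sum_e\|v_e\|_\mu^2\le4mR^2$. So the integers

$$k_e=\big\lfloor2\Lambda_G(\|v_e\|_\mu^2+\varepsilon)/\gamma^2\big\rfloor$$

have sum at most $k=10m\Lambda_GR^2/\gamma^2$. Since $m/k\le1/\varepsilon$, the number of possible sequences $(k_e)$ is at most

$$\binom{m+\lfloor k\rfloor}{\lfloor k\rfloor}\le\big(e(1+m/k)\big)^k\le e^{CkL}.$$

Fix a sequence that occurs. For each $e$, apply Lemma S1 under $\nu(\cdot\mid e)$ with $\rho^2=(k_e+1)\gamma^2/(2\Lambda_G)$, which exceeds $\|v_e\|_\mu^2+\varepsilon$. This gives a $\sqrt2\gamma$-cover for $v_e/\sqrt q$ of log-size at most $(k_e+1)/2$. That log-size is in fact at most $k_e$: when $k_e=0$, the cover has one element, because $1/2<\log2$.

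Adding the approximations of $u_{e_0}$ and of the $v_e$, we obtain

$$\log\mathcal N(3\gamma,V,\nu)\le\Lambda_FR^2/\gamma^2+CkL\le CL^2(D_F+mD_G)R^2/\gamma^2 .$$

So Lemma S2 applies with $\Lambda=CL^2(D_F+mD_G)$, and with $Q$ the product of the uniform measure on $E$ and $q\mu$.

In each environment, draw $n_0$ independent states from $q\mu$, with weights $1/(n_0q(x))$. These $mn_0$ points have average law $Q$. With probability at least $1/2$, the conclusion of Lemma S2 holds, and we fix such a draw. Rescaling $u$ as in Corollary S1 proves the lemma. ∎

### B.2 Proof of Proposition 1

The class $\{\|u(\cdot)\|^2:u\in K_F\}$ is bounded and has finite capacity at every scale. By the uniform law of large numbers, some empirical measure of $\mu_e$ reproduces every $\|u\|_{\mu_e}^2$, $u\in K_F$, to within $\varepsilon$. We may therefore assume that each $\mu_e$ has finite support.

By Corollary S1, there are measures $w'_e$ of mass at most 2, each on at most $CL^4D_G\le n/2$ states, such that

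$$\|v\|_{\mu_e}^2\le2\|v\|_{w'_e}^2+R^2\qquad\text{for all }v\in K_G.\tag{S5}$$

The measure $\frac1m\sum_e(\mu_e+w'_e)$ has mass at most 3. Let $\mu$ be its normalization. Take $(w''_e)$ from Lemma S3 with $n_0=\lfloor n/2\rfloor$. Our design is $w_e=(w'_e+w''_e)/2$.

Let $u=h-h^\star$ be a difference of learners. Choose $e_0$ to minimize $\|u_{e}\|_\mu$. By Lemma S3,

$$\|u_{e_0}\|_\mu^2\le\frac4m\sum_e\|u_e\|^2_{w_e}+R^2.\tag{S6}$$

For any $\phi$ with $\phi-u_{e_0}\in K_G$, (S5) gives

$$\begin{aligned}\|\phi\|^2_{\mu_e}&\le2\|u_{e_0}\|^2_{\mu_e}+4\|\phi-u_{e_0}\|^2_{w'_e}+2R^2\\&\le8\|u_{e_0}\|^2_{\mu_e+w'_e}+8\|\phi\|^2_{w'_e}+2R^2.\end{aligned}\tag{S7}$$

By (S4), we may take $\phi=u_e$. On averaging over $e$, the first term becomes at most $24\|u_{e_0}\|_\mu^2$. Together with (S6), this yields

$$\frac1m\sum_e\|u_e\|^2_{\mu_e}\le\frac{112}m\sum_e\|u_e\|^2_{w_e}+26R^2 .$$

Finally, choose $h^\star$ with $\|h^\star_e(x)-f_e(x)\|^2\le\Delta+\varepsilon$ for all $e$ and $x$. Then

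$$\mathrm{er}_e(h_e)\le2\|u_e\|^2_{\mu_e}+2(\Delta+\varepsilon),\qquad\|u_e\|^2_{w_e}\le2\,\widehat{\mathrm{er}}_e(h_e)+4(\Delta+\varepsilon).$$

Since $R^2=C\varepsilon$, the proposition follows. ∎

### B.3 Proof of Proposition 2

In the construction above, use the same finite approximation of $\mu_0$ and the same $w'_e=w'$ for all $e$. Then $\mu_0+w'\le3\mu$. Take $h^\star=(f_e)_e$. For every $\phi\in K_F$ with $\phi-u_{e_0}\in K_G$, (S6) and (S7) give

$$\|\phi\|^2_{\mu_0}\le8\|\phi\|^2_{w'}+C(\hat E+\varepsilon).\tag{S8}$$

Part (a) is the case $\phi=u_e$.

For (b), let $\phi=f+g-f^\star-g^\star_{e'}$, with $g\in\hat{\mathcal G}+\hat{\mathcal G}-\hat{\mathcal G}$. Then $\phi\in K_F$, and

$$\phi-u_{e_0}=g-g^\star_{e'}-g_{e_0}+g^\star_{e_0}\in K_G.$$

The candidate $g=g^\star_{e'}+g_{e_0}-g^\star_{e_0}$ gives $\phi=u_{e_0}$. An $\varepsilon$-minimizer therefore has $\|\phi\|^2_{w'}\le3\|u_{e_0}\|^2_\mu+\varepsilon$. Now apply (S6) and (S8). ∎

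## C Proof of Proposition 3

Let $P$ be uniform on the indices of the full sample. By (1), with probability $1-\delta$, every learner has $\mathrm{er}(h)\le\|h-y\|_P^2+\varepsilon$.

Fix in advance a learner $h^\circ$ with $\mathrm{er}(h^\circ)\le\mathrm{er}^\star+\varepsilon$, and put $\xi=y-h^\circ$. By Hoeffding's inequality, $\|\xi\|_P^2\le\mathrm{er}^\star+2\varepsilon$ with probability $1-\delta$.

Condition on the sample. The learners have pointwise diameter at most 2 on it, since the losses are at most 1. Apply Corollary S1 to this class. The density $q$ depends only on the states and their environments. Set $\widehat{\mathrm{er}}_w(h)=\|h-y\|_w^2$, and define

$$t=R^2+64\|\xi\|_P^2,\qquad X(z)=\min\{2\|\xi(z)\|^2/q(z),\ 13\Lambda t\}.$$

Under $qP$, the mean of $X$ is at most $t/32$. By Chernoff's bound, $\frac1N\sum_iX(z_i)\le t/4$ except with probability $2^{-N/(52\Lambda)}\le\delta$.

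Assume that all four events hold. Let $u=h-h^\circ$, and suppose that $\|u\|_P^2\ge t$. Combining $\|u(z)\|^2\le2\|(h-y)(z)\|^2+2\|\xi(z)\|^2$ with the pointwise bound of Corollary S1, we get

$$\frac{\|u(z)\|^2}{q(z)}\le\frac{2\|(h-y)(z)\|^2}{q(z)}+\frac{\|u\|_P^2}{t}X(z).$$

Averaging over the $N$ draws gives

$$\tfrac12\|u\|_P^2\le\|u\|_w^2\le2\,\widehat{\mathrm{er}}_w(h)+\tfrac14\|u\|_P^2 .$$

So in all cases $\|u\|_P^2\le8\,\widehat{\mathrm{er}}_w(h)+t$. Therefore

$$\|h-y\|_P^2\le2\|u\|_P^2+2\|\xi\|_P^2\le16\,\widehat{\mathrm{er}}_w(h)+130\|\xi\|_P^2+2R^2,$$

and the proposition follows. ∎

## D Proof of Proposition 4

**(a)** Let $H$ be one of the two profiles. Let $(r,s)$ attain the maximum in (3), and put $a=\sqrt{r\varepsilon}\le1$. On $\mathcal A=[0,1]$, take smooth bumps $0\le\psi_{bi}\le1$, for $b\le r$ and $i\le s$, with disjoint supports and value 1 at their centers. In the convex case, let

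$$\mathcal H=\Big\{\sum_{b,i}\theta_{bi}\psi_{bi}:\ \sum_b\max_i|\theta_{bi}|\le a\Big\}.$$

In the other case, keep only the matrices $\theta$ with at most one nonzero row.

We first bound the capacity. Given $\nu$ and $\gamma\le1$, discard each row whose supports have total $\nu$-mass at most $\gamma/(2a)$. This changes any member of $\mathcal H$ by at most $\gamma/2$. The number $j$ of remaining rows satisfies $j\le r$ and $j<2a/\gamma$. Round their entries to within $\gamma/2$, using at most $3/\gamma$ values per entry. If $j=0$, one ball suffices. Otherwise there are two cases.

- In the convex case, $js\le H(a/j)\le H(\gamma/2)$, and the cover has at most $(3/\gamma)^{js}$ elements.
- In the other case, $s\le H(a)\le H(\gamma/2)$, and the cover has at most $1+j(3/\gamma)^s\le(3/\gamma)^{2s}$ elements.

In both cases, $\log\mathcal C(\gamma,\mathcal H)\le2H(\gamma/2)\log(3/\gamma)$.

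Let all true dynamics be zero, with initial states uniform on the $rs$ centers. Each $\mu_e$ is then uniform on the centers. Any $rs/2$ states miss at least half of the supports, so they miss at least $s/2$ supports in some row. Give these bumps the coefficient $a$, and all others the coefficient 0. The resulting member of $\mathcal H$ vanishes at the chosen states, and its test error is at least $a^2/(2r)=\varepsilon/2$.

If $D_F/m\ge D_G$, build $\mathcal H$ from $H_F$, and take $\hat{\mathcal F}=\mathcal H$ and $\hat{\mathcal G}=\{0\}$. The preceding argument applies to the $mn\le D_F/2$ pooled states.

Otherwise, build $\mathcal H$ from $H_G$, and take $\hat{\mathcal F}=\hat{\mathcal G}=\mathcal H$. Then $n\le D_G/2$. Set $f=0$ and apply the argument to each $g_e$ separately.

**(b)** Take $s$ bumps with arbitrary coefficients in $[-1,1]$, and zero dynamics. Give each center probability $\varepsilon/s$, and put the remaining mass outside the supports. The expected number of sampled states at the centers is $mn\varepsilon\le s/4$. By Markov's inequality, at least $s/2$ centers are unseen with probability at least $1/2$. The sum of their bumps fits the data and has test error at least $\varepsilon/2$. ∎
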